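\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\langle #1\rangle}

\begin{document}
\title{Random Minors and the Field Size of Maximally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the field size of linear maximally recoverable codes through the entropy of their random minors. For a code of dimension $k$ and locality $r$ with $h$ heavy parity checks, let $w=\min\{r,h,k/r\}$. It is shown that $\log q\geq 2^{c\sqrt{\log w}}$ for all large $w$, where $c>0$ is an absolute constant. The bound holds in every characteristic and with a single local parity, a case in which the earlier bounds are at most quadratic in the length $n$. In particular, fields of quasi-polynomial size do not suffice when $w$ is at least a fixed power of $n$.
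\end{abstract}

\section{Introduction}

A distributed storage system must rebuild single failed nodes cheaply and must also survive rarer, larger failures. \emph{Locally recoverable codes} (LRCs) \cite{gopalan12} address both needs. Unlike in a \emph{maximum distance separable} (MDS) code, a lost symbol can be computed from a small part of the codeword.

We consider linear codes of length $n$ and dimension $k$ over $\F_q$ whose coordinates are split into $g=n/(r+1)$ \emph{repair sets} $R_i$ of size $r+1$, on each of which the code has minimum distance at least $2$. Such a code is an $(n,k,r)$ \emph{maximally recoverable} LRC (MR-LRC), or partial MDS code \cite{chen07,blaum13}, if any $k$ coordinates that contain no whole repair set form an information set. Besides its $g$ local checks, it has $h=gr-k$ \emph{heavy} parity checks. Codes of local distance $\delta>2$ reduce to this case by puncturing, with the same $k$, $r$ and $h$, so our bound applies to them as well.

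The general constructions use large fields. Those of \cite{gopalan14} have size about $k^h$, those of \cite{martinez19} about $g^r$, and those of \cite{gopi22,cai22} have size $O(\max\{g,r\})^{\min\{h,r\}}$.

The lower bounds are much smaller. For $h\geq2$, an MDS code obtained by puncturing gives $q\geq k+1$ \cite{gopalan14}. Grezet, Westerb\"ack, Freij-Hollanti and Hollanti \cite{grezet19} found the longest MDS codes that arise by puncturing and shortening, that is, the largest uniform minors. For $k>r\geq3$ they deduced
\begin{equation}\label{eq:old}
q\geq n-k+1-\max\{\lfloor -h/2\rfloor+g,\,0\}.
\end{equation}
Further bounds, also at most linear in $n$, appear in \cite{caischwartz}. Gopi, Guruswami and Yekhanin \cite{gopi20} proved that $q$ is at least of order $nr^{\min\{\delta-1,h-2\}}$ for fixed $\delta$ and fixed $h$ with $2\leq h\leq g$. This is the bound reported in the recent survey \cite{survey}. For $\delta=2$ it is at most quadratic in $n$.

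In this paper, we study all the uniform minors of a given shape together, by choosing one at random and estimating its entropy. With $w=\min\{r,h,k/r\}$, we prove that
\[
\log q\geq 2^{c\sqrt{\log w}}
\]
for all large $w$ and every finite field, prime fields included. There are few MDS codes over a small field, so a random minor has low entropy. The columns of its parity-check matrix are differences of vectors attached to a repair set. We show that, modulo a small subspace, these vectors have less entropy than their differences by a constant factor, and that this saving can be passed back to the differences. Repeating the two steps gives a contradiction.

\section{Preliminaries}

Logarithms are to base $2$ and implied constants are absolute. We put $\ell=\max\{\lceil\log q\rceil,\ell_0\}$, where $\ell_0$ is a large constant, and $M=9\ell^2$. A \emph{point} is a one-dimensional subspace, and $\sn{Y}$ is the span of $Y$. The image of a vector, point or distribution $x$ modulo a subspace $P$ is written $x/P$. The image of a point may be zero. If $Y$ is independent and $v\in\sn Y$, the \emph{support} of $v$ is the smallest subset of $Y$ whose span contains $v$.

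An \emph{arc} in $\F_q^d$ is a family of points, any $d$ or fewer of which are independent. A code is MDS exactly when the columns of a generator matrix form an arc.

\begin{definition}
An \emph{MR system} in $\F_q^d$ is a family of \emph{blocks}, each a family of vectors, with the following property. If nonempty subfamilies $A_i$ of distinct blocks satisfy $\sum_i(|A_i|-1)\leq d$, then the differences $b-b'$, with $b,b'$ in the same $A_i$, span a space of dimension $\sum_i(|A_i|-1)$. An \emph{edge} is a point $\sn{b-b'}$, where $b\neq b'$ lie in the same block.
\end{definition}

Thus edges from distinct blocks form an arc, and any $d+1$ vectors of a block are affinely independent. To \emph{contract} the $A_i$, we discard their blocks and apply to the other blocks a linear surjection whose kernel is the above span. The result is again an MR system.

\begin{proposition}\label{prop:system}
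If there is an $(n,k,r)$ MR-LRC over $\F_q$ and $1\leq D\leq N<\min\{r,h,k/r\}$, then there is an MR system in $\F_q^D$ with $N$ blocks of $N$ vectors.
\end{proposition}

\begin{proof}
Each $R_i$ carries a parity check. It involves all of $R_i$, since any $r$ coordinates of $R_i$ extend to an information set. Scale the coordinates so that its entries are $1$. Complete these checks to a parity-check matrix with $h$ more rows, and let block $i$ consist of the columns of these rows indexed by $R_i$. If $\emptyset\neq A_i\subseteq R_i$ for all $i$ and $\sum_i(|A_i|-1)=h$, then the complement of $\bigcup_iA_i$ is an information set. So $\bigcup_i A_i$ supports no nonzero codeword, and the blocks form an MR system in $\F_q^h$. Contracting down to dimension $D$ leaves $g-\lceil(h-D)/r\rceil\geq N$ blocks. Delete the surplus blocks and vectors.
\end{proof}

We write $H$ and $I$ for entropy and mutual information, and use the inequalities of Fano and Pinsker freely. Two laws on a set of size $2^a$ at total variation distance $\eta$ have entropies within $\eta a+1$. For laws $p,p'$ and a function $f$, we have the variational inequality
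\begin{equation}\label{eq:dv}
\E_p f\leq \mathrm{KL}(p\,\|\,p')+\log\E_{p'}2^f .
\end{equation}
We always take $p'$ to be the product of two marginals of $p$, so that the divergence is a mutual information. The next lemma is the standard conditioning argument used, for example, in \cite{raghavendra12}.

\begin{lemma}\label{lem:pin}
Let $X_1,\dots,X_{J+s}$ be exchangeable given $F$, with $H(X_1|F)\leq a$. Then, for some $j<J$,
\[
I(X_{j+s};X_{j+1},\dots,X_{j+s-1}\mid F,X_1,\dots,X_j)\leq sa/J .
\]
Given $(F,X_1,\dots,X_j)$, the law of the next $s$ terms is at expected distance at most $s\sqrt{a/J}$ from the product of its marginals.
\end{lemma}

\begin{proof}
The numbers $a_j=H(X_{j+1}|F,X_1,\dots,X_j)$ are nonincreasing. The left side is $a_j-a_{j+s-1}$, whose sum over $j<J$ is at most $sa$. The second claim follows from the chain rule and Pinsker's inequality.
\end{proof}

Finally, we need the noncommutative Balog--Szemer\'edi--Gowers theorem.

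\begin{theorem}[{\cite[Theorem 5.4]{tao08}}]\label{thm:bsg}
Let $A$ be a finite subset of a group and $K\geq2$. If $a_1^{-1}a_2=a_3^{-1}a_4$ has at least $|A|^3/K$ solutions in $A$, then there are a set $S=S^{-1}$ and a group element $y$ with $|S^4|\leq K^{O(1)}|A|$ and $|A\cap Sy|\geq K^{-O(1)}|A|$.
\end{theorem}

\section{Random minors and a lower bound on $q$}

We first count MDS codes (Propositions~\ref{prop:cont} and~\ref{prop:count}). We then study random vectors that determine few directions (Propositions~\ref{prop:pfr} and~\ref{prop:dir}), and apply both to random minors (Propositions~\ref{prop:down} and~\ref{prop:up}).

Call $z'\neq z$ an \emph{$L$-neighbour} of the point $z=\sn v$ over a set of points $Y$ if $z'=\sn{v+y}$ is a point and $y$ is a combination of at most $L$ points of $Y$. Let $\mathcal N_Y(z)$ be the set of these neighbours. The relation is symmetric, and two distinct $L$-neighbours of a point are $2L$-neighbours of each other. The following lemma adapts the hypercube argument used for two-query locally decodable codes \cite{dvir07}.

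\begin{lemma}\label{lem:iso}
Let $X$ be a set of points, any $8ML$ or fewer of which are independent. Let $Y$ be a random subset of $X$ that contains each point with probability at most $p$. If $\mu$ is a measure of mass at most $1$ on fewer than $2^M$ points, then
\[
\E\,\mu\{z:\mu(\mathcal N_Y(z))\geq\mu(z)\}\leq 28ML^2p .
\]
\end{lemma}

\begin{proof}
Suppose that each point of a nonempty set $S$ has a list of $7ML$ moves to $2L$-neighbours in $S$ over $X$, whose vectors $y$ have disjoint supports. Fix $\sn{v_0}\in S$. There is at most one way to write $v_0$ using at most $4ML$ points of $X$. If there is one, forbid one of its points. Then $v_0$ and any $4ML$ allowed points are independent.

There are at least $(4ML)^M$ walks of $M$ listed moves from $\sn{v_0}$ whose supports are disjoint and allowed. The end $\sn{v_0+y_1+\dots+y_M}$ of such a walk determines the union of the supports, which has at most $2ML$ points. So at most $(2ML)^M$ walks share an end, and $|S|\geq2^M$.

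Hence no subset of the points carrying $\mu$ has such lists. Removing one point at a time, we can order these points so that each $z$ has a set of at most $14ML^2$ points of $X$ meeting the support of every move to a later $2L$-neighbour. Call $z$ \emph{bad} if it has a later $2L$-neighbour over $Y$, and \emph{good} otherwise. The bad points have expected mass at most $14ML^2p$. For good $z$, the sets $\mathcal N_Y(z)$ are pairwise disjoint and their points of positive mass are bad. So the good $z$ with $\mu(\mathcal N_Y(z))\geq\mu(z)$ have at most the mass of the bad points.
\end{proof}

\begin{lemma}\label{lem:atoms}
Let $\ell\leq d\leq2^\ell$. Suppose that $d^3$ independent samples from a distribution on the points of $\F_q^d$ form an arc with probability at least $1-d^{-3}$. Then the points of probability at least $2^{-8\ell^2}$ have total probability at least $1/2$.
\end{lemma}

\begin{proof}
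Otherwise, let $\mu$ be the distribution conditioned on the remaining points. Its atoms are at most $2^{1-8\ell^2}$. By rejection sampling, $2d^2$ samples from $\mu$ form an arc with probability at least $1-2d^{-3}$.

Take samples $Y=(z_1,\dots,z_{d-1})$ and $z$, and put $U=\sn Y$. Let $f(Y,z)=1/\mu(U)$ if $Y$ is independent, $\mu(U)\geq1/(dq)$, and $z$ lies in $U$ with support larger than $2\ell$. Otherwise let $f=0$. If $z_i$ is in the support, then $z$ and the other $z_j$ determine $U$. So the average over $z_i$ of $f$ times the indicator of this event is at most $1$. Hence $f_I=\E[f\mid z,(z_i)_{i\in I}]$ is at most $d-1$ when $|I|\leq2\ell$. It is always at most $dq\leq 2^{2\ell}$.

Now take $2d$ samples for each position $i$, and let $\bar f$ be the average of $f(Y,z)$ over all ways to select one per position. Two random selections agree on a set $I$ of positions with $\Pr[|I|>2\ell]\leq2^{-2\ell}$. Thus $\E\bar f^2=\E f_I^2\leq d\,\E f$, and $\Pr[\bar f>0]\geq\E f/d$. If $\bar f>0$, the samples are not an arc. Therefore $\E f\leq2d^{-2}$.

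Only $q+1$ hyperplanes contain $d-2$ independent points. So $Y$ is independent and $\mu(U)\geq1/(dq)$ with probability $1-O(1/d)$. For some such $Y$, half of the mass of $U$ lies on points with support at most $2\ell$. There are at most $(dq)^{2\ell}\leq2^{4\ell^2}$ of those, which contradicts the bound on the atoms.
\end{proof}

We borrow the word \emph{container} from \cite{balogh15,saxton15}.

\begin{proposition}\label{prop:cont}
Let $\ell\leq d\leq2^\ell$. There is a family of at most $2^{d^{O(1)}}$ sets, called containers, each of fewer than $2^M$ points, such that every arc in $\F_q^d$ lies in a container.
\end{proposition}

\begin{proof}
Take any nonempty family of arcs with at least $2d^{15}$ points each. Choose a member uniformly and order it randomly. Lemma~\ref{lem:pin} with $J=d^{15}$ gives a prefix, of probability at least $2^{-d^{O(1)}}$, given which the next $d^3$ points are within distance $d^{-3}$ of independent samples. By Lemma~\ref{lem:atoms}, some set of at most $2^{8\ell^2}$ points then contains the next point with probability at least $1/2$. This set covers an eighth of the arc for a fraction $2^{-d^{O(1)}}$ of the family.

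There are at most $2^{q^d}$ arcs, so a greedy choice gives $2^{d^{O(1)}}$ sets such that each arc of at least $2d^{15}$ points has an eighth of its points in one of them. Apply this repeatedly to the uncovered part of an arc. Every arc lies in the union of $O(d\ell)$ of these sets and $2d^{15}$ further points.
\end{proof}

\begin{proposition}\label{prop:count}
There is a constant $C_0$ such that the number of MDS codes of length $t$ over $\F_q$ is at most $2^{t\ell^{C_0}}$.
\end{proposition}

\begin{proof}
Fix the dimension, which we may assume exceeds $e=\ell^3$. Choose a code uniformly, and let $A$ be the non-identity part of its systematic generator matrix. The first $e-1$ rows of $A$ have entropy at most $t\ell^4$. By symmetry, it suffices to show that row $e$ has entropy $\ell^{O(1)}$ given these rows.

Shortening gives the code of dimension $e$ defined by the first $e$ rows, and its law is invariant under permutations. Let $v_0,\dots,v_u$ be the columns of a uniformly random generator matrix of it, with $v_0$ the systematic column of row $e$. Put $z_i=\sn{v_i}$, and let $Z$ be a container for the set of the $z_i$. The systematic columns and $Z$ have entropy $\ell^{O(1)}$. Together with the first $e-1$ rows, they determine each $v_i/z_0$. It remains to bound
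\begin{equation}\label{eq:row}
\sum_{i=1}^u H(z_i\mid Z,z_0,\dots,z_{i-1},z_i/z_0).
\end{equation}

Condition on $Z,z_1,\dots,z_{i-1}$, and let $\mu$ be the law of $z_i$. Guess that $z_i$ is the $\mu$-heaviest point of $\sn{z_0,z_i}$ other than $z_0$. The guess can fail only if $\mu(\mathcal N_{\{z_0\}}(z_i))\geq\mu(z_i)$, with $L=1$. If $z_i$ were drawn from $\mu$ independently of the arc and of $z_0$, this would have probability at most $28M/(u-i+2)$ by Lemma~\ref{lem:iso}. So by \eqref{eq:dv} the guess fails with probability
\[
p_i\leq I(z_0;z_i\mid Z,z_1,\dots,z_{i-1})+56M/(u-i+2).
\]
By exchangeability the informations telescope to at most $M$. Since $u<2^M$, we get $\sum_ip_i=O(M^2)$. By Fano's inequality, \eqref{eq:row} is at most $\sum_i\bigl(p_i(\ell+\log u)+2/u\bigr)\leq\ell^{O(1)}$.
\end{proof}

The next proposition is a weak Freiman--Ruzsa theorem that is uniform in the field. In bounded characteristic, a statement of this kind follows from the theorem of Gowers, Green, Manners and Tao \cite{ggmt25,ggmt24}, and a stronger one is known over the integers \cite{gmt25,ggmt25}. We combine their fibring inequality with Ar\i kan's polarization process \cite{arikan09}.

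\begin{proposition}\label{prop:pfr}
Let $X,X'$ be independent and identically distributed in a finite vector space. There is a subspace $P$ of dimension at most $(H(X)+2)^{O(1)}$ with
\[
H(X/P)\leq100\bigl(H(X-X')-H(X)\bigr)+3 .
\]
\end{proposition}

\begin{proof}
Let $\alpha=H(X)$, and choose $t=O(\log(\alpha+2))$ with $110\alpha^{3/2}0.97^t\leq1$. A \emph{pair} $U=(V,W)$ is a random vector $V$ with side information $W$. From two independent copies of $U$, form
\[
U^+=\bigl(V_1-V_2,(W_1,W_2)\bigr),\qquad U^-=\bigl(V_1,(V_1-V_2,W_1,W_2)\bigr).
\]
Put $H_0(U)=H(V|W)$ and $H_{j+1}(U)=H_j(U^+)$. Thus $H_j(U)$ is the entropy of a signed sum $\Sigma V$ of $2^j$ independent copies of $V$, given their side information. The chain rule for $(\Sigma V_1-\Sigma V_2,\Sigma V_1)$ gives
\begin{equation}\label{eq:fib}
H_j(U^+)+H_j(U^-)\leq2H_j(U),
\end{equation}
with equality for $j=0$. Write $\Delta=H_1-H_0\geq0$, so that $H_0(U^\pm)=H_0(U)\pm\Delta(U)$. The \emph{leaves} are the $2^t$ pairs obtained in $t$ steps from $X$ with no side information.

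\emph{Choice of $P$.} The sum of $H(V,W)$ over the leaves is at most $4^t\alpha$. Replacing $X$ by $X/Q$ lowers each term by at least $H(V|W,V/Q)$. So, after a quotient by some $P$ of dimension at most $10\cdot8^t\alpha$, we have
\begin{equation}\label{eq:stable}
H(V\mid W,V/Q)\leq1/10\quad\text{for all leaves and all $Q$ with $\dim Q\leq2^t$.}
\end{equation}
The quotient does not increase $H(X-X')-H(X)$, because $H(X-X'\mid(X-X')/P)\geq H(X\mid X/P)$. From now on $X$ denotes $X/P$.

\emph{Leaves with $H_t\leq2^t/10$.} Let $V'$ be a conditionally independent copy of $V$ given $W$. Take $2^t$ independent copies of $(V,V',W)$, and let fair coins decide whether $V_i$ or $V_i'$ enters the signed sum. This shows that $H_t$ is at least the expected rank of the vectors $V_i-V_i'$. Hence some $Q$ of dimension at most $2^t$ contains $V-V'$ with probability at least $9/10$. By \eqref{eq:stable}, $V$ can then be guessed from $W$ with error probability at most $1/5$. A correct guess of $V_2$ determines $V_1$ in $U^-$. So such a leaf satisfies
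\begin{equation}\label{eq:leaf}
H_0-\Delta\leq1+H_0/5 .
\end{equation}

\emph{The other leaves are rare.} Apply $t$ steps with independent uniform signs. The numbers $b_j=(H_j/2^j)^{1/2}$ are nonincreasing in $j$. By \eqref{eq:fib}, the mean of $b_j$ after one step is at most
\[
\Bigl(b_{j+1}+\sqrt{b_j^2-b_{j+1}^2}\Bigr)/\sqrt2\leq(2.7b_j-1.5b_{j+1})/\sqrt2 ,
\]
where we used $\sqrt{2b_j(b_j-b_{j+1})}\leq0.2b_j+2.5(b_j-b_{j+1})$. So the mean of $\Phi=\sum_{j=0}^t0.9^{t-j}b_j$ after one step is at most $0.96(\Phi+0.9^tb_0)$. Initially $\Phi\leq10\sqrt\alpha$, and $\E b_0\leq\sqrt\alpha$ throughout, since $H_0$ is a martingale. At the end $\E b_t\leq\E\Phi\leq34\sqrt\alpha\,0.96^t$. Thus \eqref{eq:leaf} fails with probability at most $110\sqrt\alpha\,0.96^t$.

Stop the process as soon as $\Delta\geq H_0/100$. By \eqref{eq:fib}, $\Delta$ is a supermartingale, so the stopped paths contribute at most $100(H(X-X')-H(X))$ to $H(X)=\E H_0$. Any other path ends with $H_0\leq1.01^t\alpha$, and with $H_0\leq2$ if \eqref{eq:leaf} holds. These paths contribute at most $3$.
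\end{proof}

An edge records a difference only up to a scalar. To handle this, let $X,X'$ be independent with law $\nu$ and define
\[
\pi(\nu)=H(\sn{X-X'}),\qquad\lambda(\nu)=\max H(X|\Lambda),
\]
where the maximum is over all random affine lines $\Lambda$ that contain $X$. Using the line through $X$ and $X'$, we get $H(\nu)\leq\pi(\nu)+\lambda(\nu)$. A \emph{homothety} of ratio $\theta\neq0$ is a map $x\mapsto\theta x+v$. The use of popular homotheties below follows an idea of Elekes \cite{elekes97}.

\begin{proposition}\label{prop:dir}
There is a constant $c_0>0$ with the following property. Let $\nu$ be a distribution on a finite vector space that gives mass at most $c_0$ to every affine subspace of dimension at most $1/c_0$. Then some subspace $P$ of dimension at most $(H(\nu)+2)^{O(1)}$ satisfies
\[
H(\nu/P)\leq(1-c_0)\pi(\nu)+O(\lambda(\nu)+1).
\]
\end{proposition}

\begin{proof}
Write $\alpha=H(\nu)$. If the statement fails, there is a sequence of counterexamples with $\alpha\to\infty$, $\pi\leq\alpha+o(\alpha)$ and $\lambda=o(\alpha)$, since otherwise $P=0$ works. Along it, affine subspaces of bounded dimension have mass $o(1)$. We show that $H(X-X')\leq\alpha+o(\alpha)$. Proposition~\ref{prop:pfr} and $\alpha\leq\pi+\lambda$ then give a contradiction. The symbols $\lesssim,\gtrsim$ hide factors $2^{o(\alpha)}$.

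\emph{Regularization.} Put $\imath(x)=-\log\nu(x)$, and order $X,X'$ as $X_+,X_-$ with $\imath(X_+)\geq\imath(X_-)$. Since $H(X_+,X_-)\geq2\alpha-1$ and $H(X_-)\leq\E\imath(X_-)$,
\[
\E\imath(X_+)-1\leq H(X_+|X_-)\leq\pi+2\lambda .
\]
Hence $\E|\imath(X)-\alpha|=o(\alpha)$. Choose $\eta=o(\alpha)$ with $\lambda=o(\eta)$ such that $\{x:|\imath(x)-\alpha|\leq\eta\}$ has mass $1-o(1)$. From this set, repeatedly remove the elements on any line that still holds at least $2^{3\eta}$ of them. Given that it lies in one removed piece, $X$ has entropy at least $\eta$, so the removed mass is at most $\lambda/\eta$. Conditioning $\nu$ on the remaining set $Z$ changes the entropies in question by $o(\alpha)$. So we may assume that $X\in Z$, that $|Z|=2^{\alpha+o(\alpha)}$, and that each line contains $\lesssim1$ elements of $Z$.

\emph{Triangles.} Let $X_0,X_1,X_2$ be independent samples, and let $\tau$ be the orbit of this triple under homotheties. Fix $R$. Form a Markov chain $\tau_1,\dots,\tau_R$ of copies of $\tau$ in which side $01$ of $\tau_{i+1}$ is conditioned to have the direction $z_i$ of side $02$ of $\tau_i$. Its entropy is $RH(\tau)-(R-1)\pi$.

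Let $z_0$ be the direction of side $01$ of $\tau_1$, and $p_i$ that of side $12$ of $\tau_i$. Vertex $2$ of each triangle is a fresh sample, so $z_0,p_1,\dots,p_R$ are independent points with probability $1-o(1)$. In that case $z_{i-1}=\sn{z_i,p_i}\cap\sn{z_0,p_1,\dots,p_{i-1}}$. Three distinct side directions determine a triangle up to homothety, so $z_0,p_1,\dots,p_R,z_R$ determine the chain. Its entropy is therefore at most $(R+2)\pi+o(\alpha)$. As $R$ is arbitrary, $H(\tau)\leq2\alpha+o(\alpha)$.

Let $(X_0',X_1',X_2')$ be a conditionally independent copy of the triple given $\tau$. Let $\varphi$ be the homothety with $\varphi(X_i)=X_i'$, taken to be a translation if all $X_i$ coincide, and let $\theta$ be its ratio. Then $\varphi$ takes at most $|Z|^4$ values. Since lines contain $\lesssim1$ elements of $Z$,
\[
\alpha-o(\alpha)\leq3\alpha-H(\tau)=H(\varphi|X_0,X_1,X_2)\leq H(\varphi|X_0,X_1)\leq\alpha+o(\alpha).
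\]
It follows that $H(X_2|\varphi)\geq\alpha-o(\alpha)$. Also, $X_1'-X_0'=\theta(X_1-X_0)$ gives
\[
H(X_1-X_0)\leq H(\theta)+I(X_0,X_1;X_0',X_1')\leq H(\theta)+\alpha+o(\alpha).
\]
It remains to show that $H(\theta)=o(\alpha)$.

\emph{Ratios.} Call a homothety $\psi$ \emph{popular} if $|Z\cap\psi(Z)|\gtrsim|Z|$. A pair of distinct elements of $Z$ has $\lesssim|Z|$ homothetic images in $Z$. So there are $\lesssim|Z|$ popular homotheties, whichever factor $2^{o(\alpha)}$ is used. By the bound on $H(X_2|\varphi)$, with probability $1-o(1)$ the map $\varphi$ lies in a set $A_0$ of popular homotheties.

Suppose that $H(\theta)\geq\kappa\alpha$ along a subsequence, with $\kappa>0$ fixed. Let $A$ consist of the members of $A_0$ whose ratio is shared by at most $|Z|^{1-\kappa/2}$ members. The others have $\lesssim|Z|^{\kappa/2}$ ratios, so $\Pr[\varphi\in A]$ is bounded away from $0$. Since $H(\varphi)\geq\alpha-o(\alpha)$, we get $|A|\gtrsim|Z|$. By Cauchy--Schwarz, $\psi^{-1}\psi'$ is popular for $\gtrsim|A|^2$ pairs in $A$. A second application of Cauchy--Schwarz lets us use Theorem~\ref{thm:bsg} with $K\lesssim1$. It gives $S$ and $y$ with $|S^4|\lesssim|Z|$ and $|A\cap Sy|\gtrsim|Z|$.

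We claim that $S$ has $\lesssim1$ ratios, which contradicts the definition of $A$. We may assume that some $a\in S$ has ratio different from $1$, and hence a unique fixed point $x^*$. By averaging, there are distinct $x,x'\in Z$ that are both mapped into $Z$ by $\gtrsim|Z|$ members of $Sy$. Only $\lesssim1$ of these members share an image of $x$. So the vectors $\psi(y(x))$, $\psi\in S$, include $\gtrsim|Z|$ elements of $Z$. Each lies on the line through $\psi(x^*)$ in the fixed direction $y(x)-x^*$, or equals $\psi(x^*)$. Hence $\psi(x^*)$ takes $\gtrsim|Z|$ values. These are the fixed points of the maps $\psi a\psi^{-1}\in S^3$, which all have the same ratio. So $|S^4|\gtrsim|Z|$ times the number of ratios in $S$, and the claim follows.
\end{proof}

We now turn to random minors. Fix an MR system in $\F_q^D$ with $N$ blocks of $N$ vectors. Let $\cS_d$ be the system obtained by contracting $D-d$ random edges from distinct random blocks, using a uniformly random surjection onto $\F_q^d$ with the required kernel. We work with positive integers satisfying
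\begin{equation}\label{eq:scales}
m\ell^C\leq d_0,\qquad d_0^C\leq B\leq D,\qquad D^C\leq N\leq2^\ell,
\end{equation}
where $C$ is a sufficiently large constant. Implied constants do not depend on $C$.

\begin{definition}
The \emph{edges have profile} $(B,m,\beta)$ if there are a random variable $F$, jointly distributed with $\cS_{d_0}$, and a subspace $P=P(F)$ such that $H(F)\leq B$, $\dim P\leq m$ and $H(z/P\mid F)\leq\beta$. Here $z$ is a uniform edge of $\cS_{d_0}$, given $\cS_{d_0}$ and $F$.

The \emph{vectors have profile} $(B,m,\alpha)$ if there are a random variable $G$, jointly distributed with $\cS_{d_0}$ and a uniform, uniformly ordered block of it, and a subspace $P=P(G)$ such that $H(G)\leq B$, $\dim P\leq m$ and $H(b/P\mid G)\leq\alpha$ for each of the last $D+1$ vectors $b$ of the block.
\end{definition}

Every outcome of $\cS_{d_0}$ has a container that misses at most a fraction $N^{-1/2}$ of its edges. Indeed, one random edge from each block gives an arc, which lies in a container. A fixed container that misses a larger fraction holds this arc with probability at most $\exp(-\sqrt N/2)$, and there are only $2^{d_0^{O(1)}}$ containers. Taking $F$ to be such a container shows that
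\begin{equation}\label{eq:start}
\text{the edges have profile }(d_0^C,1,M+2).
\end{equation}

\begin{proposition}\label{prop:down}
Assume \eqref{eq:scales}. If the edges have profile $(B,m,\beta)$, then the vectors have profile
\[
\bigl(2B,\ m\ell^{O(1)},\ (1-c_0/2)\beta+O(\log d_0)\bigr).
\]
\end{proposition}

\begin{proof}
Let $F,P$ give the profile, and add to $F$ a container $Z$ as above. Order the blocks and their vectors randomly. Apply Lemma~\ref{lem:pin} with $J=d_0^{60}$ and $s=2d_0^2$ to the blocks, each cut to its first $d_0^{30}+2$ vectors, and add the resulting prefix to $F$. Then apply it with $J=d_0^{30}$ and $s=2$ to the vectors $b_1,b_2,\dots$ of the next block. Put $G=(F,b_1,\dots,b_j)$, so that $H(G)\leq2B$, and let $\nu$ be the law of a later vector given $G$.

Given $F$, an \emph{ideal sample} consists of a copy of $G$ and two independent vectors $b,b'$ from its law $\nu$. The choices above put $2d_0^2$ independent ideal samples within expected distance $d_0^{-9}$ of samples from distinct blocks. In particular, $\E\pi(\nu/P)\leq\beta+O(1)$. Since the vectors of a block are in general position,
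\begin{equation}\label{eq:spread}
\nu\text{ gives mass at most $2d_0/N$ to every proper affine subspace.}
\end{equation}
A vector is determined by its directions from two vectors not collinear with it. Hence $\E H(\nu/P)\leq2\beta+O(1)$.

\emph{Claim.} If $Q=Q(F)$ has dimension at most $m'=m\ell^{O(1)}$, then there is $Q'=Q'(F)\supseteq Q$ of dimension at most $m'\ell^{O(1)}$ with
\[
\E\lambda(\nu/Q)\leq\E\bigl[H(\nu/Q)-H(\nu/Q')\bigr]+O(\log d_0).
\]

Grant the claim and apply it $t_0$ times, starting from $P$, where $t_0$ is a large constant. One of the subspaces $Q\supseteq P$ obtained has $\E\lambda(\nu/Q)\leq2\beta/t_0+O(\log d_0)$. Outside a set of values of $G$ of probability $O(d_0^{-7})$, the point $\sn{b-b'}$ misses $Z$ with probability at most $d_0^{-2}$, and so $H(\nu)=O(\ell^2)$. For these values apply Proposition~\ref{prop:dir} to $\nu/Q$, as \eqref{eq:spread} allows. The other values contribute $O(1)$. This proves the proposition.

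\emph{Proof of the claim.} Put $e=\lceil3\ell^{C_0}\rceil$, $t=2m'+e$ and $R=et$. Fix $F$. Since $\lambda\leq\ell$, we may ignore rare values of $F$ and assume that the differences of $2d_0^2$ ideal samples form an arc with probability at least $0.9$.

Attach to $b/Q$ a line $\Lambda$ attaining $\lambda(\nu/Q)$, independently of $b'$ given $G$. Call $b$ \emph{diffuse} if $b/Q$ has probability at most $d_0^{-4}$ given $(G,\Lambda)$. Call $(G,\Lambda)$ \emph{rich} if $b$ is then diffuse with probability at least $1/\ell$. Pairs that are not rich contribute $O(\log d_0)$ to $H(b/Q\mid G,\Lambda)$. Pairs whose line has its direction in $Q'/Q$ contribute at most $H(b/Q\mid G,b/Q')$. So the claim holds unless, for every $Q'$ with $\dim Q'/Q\leq R$, the pair is rich with direction outside $Q'/Q$ with probability more than $1/\ell$. We show that this is impossible.

By rejection from $d_0^2$ ideal samples, we obtain, with probability at least $0.9$, a sequence of $R$ rich and diffuse samples whose lines $a_i+\F_qv_i$ have independent directions $v_i$. Write $b_i/Q=a_i+\theta_iv_i$. Given the $G_i$, $\Lambda_i$ and $b_i'$, the $\theta_i$ are independent with atoms at most $d_0^{-3}$. From further ideal samples take tuples of differences $Y,T_0,T$ of sizes $d_0-\dim Q-R-e$, $e$ and $t$. Working modulo $Q$, let $A(\theta)$ be the $e\times t$ matrix of $T_0$-coordinates of $T$ in the basis
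\[
(a_i-b_i'+\theta_iv_i)_{i\leq R},\quad Y,\quad T_0 .
\]
By Cramer's rule, its entries are quotients of polynomials of degree at most $R$ with a common denominator.

We check that, with probability at least $0.99$, the map $\theta\mapsto A(\theta)$ is defined and has nonzero Jacobian determinant as a rational function. Put $\xi_i=1/\theta_i$, rescale the $i$-th basis vector to $v_i+\xi_i(a_i-b_i')$, and evaluate at $\xi=0$. Split the $R$ indices into $e$ groups of $t$. By \eqref{eq:spread}, except with probability $O(d_0^3/N)$, the vectors $(v_i)_i,Y,T_0$ form a basis modulo $Q$, and still do so when any one group of the $v_i$ is replaced by $T$. At $\xi=0$ we then have $\partial A/\partial\xi_i=-x_iy_i^{\mathsf T}$. Here $x_i\in\F_q^e$ lists the $T_0$-coordinates of $a_i-b_i'$, and $y_i\in\F_q^t$ lists the $v_i$-coordinates of $T$. The $y_i$ of each group form a basis. So the determinant of the $R$ matrices $x_iy_i^{\mathsf T}$ is nonzero if $x_i$ is the $j$-th unit vector throughout group $j$. It is affine in each $b_i'$, so by \eqref{eq:spread} it vanishes with probability at most $2Rd_0/N$.

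By the Schwartz--Zippel lemma, the denominator and the Jacobian determinant are then nonzero at the actual $\theta$, except with probability $3R^2d_0^{-3}$. Thus, with probability more than $1/2$, they are nonzero and all sampled differences form an arc in $\F_q^{d_0}$. In that case, the linear relations among $T_0,T$ modulo $\sn{Y,(b_i-b_i')_i}$ in $\F_q^{d_0}$ form an MDS code $\cC$ of length $e+t$ and dimension $t-\dim Q\geq t/2$. The relations persist modulo $Q$, so the matrix $(\mathrm{Id}\mid A(\theta))$ annihilates $\cC$.

For fixed $\cC$, this imposes $u=e\dim\cC\geq R/2$ independent affine conditions on $A(\theta)$. After clearing the denominator, they are $u$ equations of degree at most $R$ whose Jacobian is nonsingular in some $u$ of the variables. Once the other variables are fixed, B\'ezout's theorem allows at most $R^u$ such solutions. So each $\cC$ occurs in this way with probability at most $2^R(Rd_0^{-3})^u\leq2^{-R}$. By Proposition~\ref{prop:count}, there are at most $2^{2t\ell^{C_0}}\leq2^{2R/3}$ codes $\cC$. The total is less than $1/2$, a contradiction.
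\end{proof}

The last proposition passes the saving back to the edges. A projection is determined by the images of the vectors of one block, and its kernel nearly determines the contracted edges.

\begin{proposition}\label{prop:up}
Assume \eqref{eq:scales}. If the vectors have profile $(B,m,\alpha)$, then the edges have profile
\[
\bigl(B\ell^{O(1)},\ m\ell^{O(1)},\ \alpha+O(\log B)\bigr).
\]
\end{proposition}

\begin{proof}
We may assume $\alpha\leq d_0\ell$. Put $d=B$, $s=d-d_0$ and $\eps=\ell^{-3}$. An event is \emph{likely} if it has probability $1-O(\eps)$.

\emph{Step 1: the side information.} Take $\cS_d$, and use distinct random blocks for all the following choices. Use $d$ random differences as the coordinate basis, and let $A$ list $d$ random edges. By Proposition~\ref{prop:count}, $H(A)\leq d\ell^{O(1)}$. By exchangeability, a random edge of any further block has entropy $\ell^{O(1)}$ given $A$.

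Let $T$ be the last $d+1$ vectors of a randomly ordered block, up to homothety. It is determined by $2d-1$ edges. Contract $s$ random edges by a uniformly random surjection $\rho_0$ onto $\F_q^{d_0}$, and write $\bar x=\rho_0(x)$. Let $X$ consist of one random edge from each remaining block, and let $Z$ be a container for the arc $\bar X$. Using Lemma~\ref{lem:pin}, reveal the images of at most $d\ell^{O(1)}$ random points of $X$, and remove these points from $X$.

Let $F$ consist of $A,T,\rho_0,Z$ and the revealed images. Then $H(F)\leq d\ell^{O(1)}$, and a random sequence $Y=(z_1,\dots,z_s)$ of distinct points of $X$ satisfies
\begin{equation}\label{eq:indep}
H(z_1|F)\leq\ell^{O(1)},\qquad I(\bar z_i;\bar z_1,\dots,\bar z_{i-1}\mid F)\leq\eps^2\quad(i\leq s).
\end{equation}

Let $\mu$ be the law of $\bar z_1$ given $F$. It is carried by $Z$. The system contracted by $\rho_0$ is distributed as $\cS_{d_0}$. Only $d\ell^{O(1)}$ of its blocks were used. The edges of $X$ were chosen independently and $H(Z)\leq d_0^{O(1)}$, so on average each has information $d_0^{O(1)}/N$ with $Z$, given the system and the used blocks with their edges. Hence replacing $\bar z_1$ by a fresh uniform edge changes its joint law with $F$ by at most $N^{-1/3}$. It therefore suffices to find a random subspace $P$ with
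\begin{equation}\label{eq:goal}
\dim P\leq m\ell^{O(1)},\qquad\E H(\mu/P)\leq\alpha+O(\log d),
\end{equation}
since we can then fix the best $P$ for each $F$.

Contracting $Y$ by a uniformly random surjection $\rho$ also gives a copy of $\cS_{d_0}$, in which the block of $T$ is uniform and uniformly ordered. Given these, draw $G$ as in the profile of the vectors. Put $U=\sn Y$ and $U^+=\rho^{-1}(P(G))$. Then $\dim U^+/U\leq m$. Moreover, $U^+$ is determined by $T$, $G$ and the images of the $d+1$ vectors modulo $P(G)$. By \eqref{eq:indep}, the chain rule and symmetry,
\begin{equation}\label{eq:key}
I(\bar z_1;U^+\mid F)\leq\frac{B+(d+1)\alpha}{s}+\eps^2\leq\alpha+3 .
\end{equation}

\emph{Step 2: small supports.} Fix $X$, a vector $v$ and $j\leq d_0$. The probability that $v$ lies in $U$ with support at least $j$ is at most $(s/(|X|-s))^j\leq4^{-j}$. To see this, choose $j$ positions of the support and fix the other points of $Y$. The points in these positions are then determined as a set, because any $s+j$ points of $X$ are independent.

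Let $a=m/\eps$. Given $(F,U^+)$, draw $u_1,\dots,u_a$ independently from the conditional law of $z_1$. Put $W_i=\sn{u_1,\dots,u_i}$, and let $K_i\subseteq Y$ be the union of the supports of the vectors in $W_i\cap U$. By \eqref{eq:indep}, $I(W_a;Y\mid X,F)\leq a\ell^{O(1)}$, and $W_a$ has at most $q^a$ vectors. Apply \eqref{eq:dv} to $j$ times the indicator that some vector of $W_a\cap U$ has support at least $j$. For a suitable $j=a\ell^{O(1)}$, it is likely that there is no such vector. Then $|K_a|\leq2j$, since a random vector of $W_a\cap U$ uses each point of $K_a$ with probability at least $1/2$.

The space $U+W_i$ grows for at most $m=\eps a$ values of $i$. If $|K_a|\leq 2j$, the set $K_i$ grows by more than $L=\lceil2j/(\eps a)\rceil=\ell^{O(1)}$ for at most $\eps a$ values. So there is a fixed $b<a$ for which it is likely that $|K_b|\leq2j$, $u_{b+1}\subseteq U+W_b$ and $|K_{b+1}\setminus K_b|\leq L$. Put $P_0=W_b+\sn{K_b}$ if $|K_b|\leq2j$, and $P_0=0$ otherwise. It is likely that
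\begin{equation}\label{eq:sparse}
u_{b+1}\text{ is, modulo $P_0$, a combination of at most $L$ points of $Y$.}
\end{equation}

\emph{Step 3: the subspace $P$.} We have $I(P_0;Y\mid X,F)\leq m\ell^{O(1)}$. Let $\Gamma$ be the set of points of $X$ that lie in $Y$ with probability more than $p=\eps/(ML^2)$, given $(X,F,P_0)$. Then $|\Gamma|\leq s/p$, and $\E2^{|Y\cap\Gamma'|}\leq2$ for every fixed set $\Gamma'$ of at most this size. So \eqref{eq:dv} gives $p\,\E|\Gamma|\leq\E|Y\cap\Gamma|\leq m\ell^{O(1)}$. It is thus likely that $|\Gamma|\leq m\ell^{O(1)}$. If this fails, put $P=0$.

Otherwise, as long as some set of at most $8ML$ points of $\bar X\setminus\bar\Gamma$ is dependent modulo $\bar P_0+\sn{\bar\Gamma}$, add it to $\bar\Gamma$. While $|\Gamma|\leq d_0$, each addition increases $\dim(\bar P_0\cap\sn{\bar\Gamma})$. So the process stops after at most $\dim P_0$ additions, and $P=\bar P_0+\sn{\bar\Gamma}$ has dimension at most $m\ell^{O(1)}$. Note that $P$ is a function of $(X,F,P_0)$.

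As $H(P)\leq d_0^2\ell$, the chain rule gives $s'$ with $(1-\eps/L)s\leq s'\leq s$ and $I(\bar z_{s'};P\mid F,\bar z_1,\dots,\bar z_{s'-1})\leq\eps^2$. With \eqref{eq:indep},
\begin{equation}\label{eq:null}
I(\bar z_{s'};P,\bar z_1,\dots,\bar z_{s'-1}\mid F)\leq2\eps^2 .
\end{equation}
Write $\mu_P=\mu/P$ and $x_i=\bar z_i/P$. For $i\leq s'$ with $x_i\neq0$, let $\mathcal N_i$ consist of $x_i$ and its $L$-neighbours over the other nonzero $x_{i'}$, $i'\leq s'$. Call $i$ \emph{isolated} if $x_i\neq0$ and $\mu_P(\mathcal N_i)\leq2\mu_P(x_i)$. Put $\imath_i=\min\{-\log\mu_P(x_i),2M\}$ if $i$ is isolated, and $\imath_i=0$ otherwise.

Suppose that $\bar z_{s'}$ is replaced by an independent sample from $\mu$. It lies in $P$ with probability at most $2d_0/N$. By Lemma~\ref{lem:iso}, applied modulo $P$ and given $(X,F,P_0)$, the index $s'$ is then likely to be isolated. By \eqref{eq:null}, the replacement changes the law by $O(\eps)$. Since $\eps M\leq1$, symmetry gives
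\begin{equation}\label{eq:iota}
\E\imath_i\geq\E H(\mu_P)-O(1)\qquad(i\leq s').
\end{equation}

\emph{Step 4: comparing two kernels.} Given $(F,U^+)$, draw a further independent copy $Y'$ of $Y$. Each of its points is likely to satisfy \eqref{eq:sparse} in place of $u_{b+1}$. As the order of $Y$ is uniform, it is likely to do so using only $z_1,\dots,z_{s'}$. The points of $Y'$ are independent, so the coefficient vectors of these combinations have rank at least their number minus $\dim P_0$. A nonzero minor then matches points of $Y'$ with distinct indices $i\leq s'$ at which their coefficients are nonzero. Discard the at most $\dim P$ points $u$ with $\bar u\subseteq P$. In expectation $(1-O(\eps))s$ pairs remain, and each pair $(u,i)$ has $\bar u/P\in\mathcal N_i$.

Let $u$ be a uniform point of $Y'$, and put
\[
f=\log\Bigl(\frac12+\frac1{2s}\sum_{i\text{ isolated}}\frac{\mathbf 1[\bar u/P\in\mathcal N_i]}{\mu_P(\mathcal N_i)}\Bigr).
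\]
If $\bar u$ were independent of $(\bar Y,P)$ given $F$, the mean of $2^f$ would be at most $1$. Also $f\geq-1$ always, and $f\geq\imath_i-\log(4s)$ if $u$ is matched with $i$. By data processing, \eqref{eq:dv} and \eqref{eq:iota},
\[
I(\bar z_1;U^+\mid F)\geq I(\bar u;\bar Y,P\mid F)\geq\E f\geq\E H(\mu_P)-\log s-O(1).
\]
Together with \eqref{eq:key}, this proves \eqref{eq:goal}.
\end{proof}

Alternating the last two propositions gives the lower bound.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $w_0$ with the following property. Every $(n,k,r)$ MR-LRC over $\F_q$ with $w=\min\{r,h,k/r\}\geq w_0$ satisfies
\[
\log q\geq2^{c\sqrt{\log w}} .
\]
\end{theorem}

\begin{proof}
There is an integer constant $C_1$ such that, as long as \eqref{eq:scales} holds, Propositions~\ref{prop:down} and~\ref{prop:up} together turn an edge profile $(B,m,\beta)$ into
\[
\bigl(B\ell^{C_1},\ m\ell^{C_1},\ (1-c_0/2)\beta+C_1\log D\bigr).
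\]
Put $K=\lceil(2/c_0)\log(M+2)\rceil$ and $C_2=\lceil2C_1/c_0\rceil$, and let
\[
d_0=\ell^{C+C_1K},\qquad D=d_0^{C+1},\qquad N=D^{C+C_2}.
\]
Then $\log N=O(\log^2\ell)$, where the constant now depends on the fixed $C$. In particular $N\leq2^\ell$.

Suppose that $w>N$. Proposition~\ref{prop:system} gives an MR system with these parameters. Starting from \eqref{eq:start}, condition \eqref{eq:scales} holds for $K$ rounds. At the end, the edges have a profile with $m\leq d_0/2$ and $\beta\leq1+C_2\log D$.

On the other hand, a subspace of dimension at most $m+1$ contains at most $m+1$ edges from distinct blocks. So, given $F$, every value of $z/P$ has probability at most $2d_0/N$. Hence $\beta\geq\log(N/(2d_0))>1+C_2\log D$, a contradiction.

Thus $\log w\leq\log N=O(\log^2\ell)$. For large $w$ this forces $\ell=\lceil\log q\rceil$, and the theorem follows.
\end{proof}

The bound \eqref{eq:old} is at most $n$, and for $\delta=2$ the bound of \cite{gopi20} is at most of order $n^2$. Theorem~\ref{thm:main} exceeds every power of $n$ once $\log w$ is at least a large multiple of $(\log\log n)^2$. If the rate $k/n$ is bounded away from $0$ and $1$, and $n^\eps\leq r\leq n^{1-\eps}$ for a fixed $\eps>0$, then $w\geq n^{\eps/2}$ for large $n$. In this range
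\[
q\geq2^{2^{c\sqrt{(\eps/2)\log n}}},
\]
which is eventually larger than $2^{(\log n)^A}$ for every fixed $A$. The constant $w_0$ is very large, so \eqref{eq:old} and \cite{gopi20} remain the relevant bounds at practical lengths.

\section{Conclusion}

We bounded the field size of MR-LRCs by following the entropy of their random minors. When $r$, $h$ and $k/r$ are all at least a fixed power of $n$, no field of quasi-polynomial size suffices, whatever its characteristic. The theorem gives nothing when one of these three quantities is bounded, and it is still far from the upper bound $\log q=O(\min\{h,r\}\log n)$. The square root in the exponent arises because each of the $O(\log\log q)$ rounds costs a factor $(\log q)^{O(1)}$ in the size of the minors. A constant cost per round would give $\log q\geq w^{\Omega(1)}$ over every finite field, which we have not proved.

\end{document}
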